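# Non-Negative Matrix Factorization Beyond Sufficient Scattering: Uniqueness Thresholds and Projective Planes

Claude

*Autonomous unpublished manuscript*

***Abstract*—An exact non-negative matrix factorization (NMF) whose inner dimension equals its rank $K$ is unique if both factors are sufficiently scattered. Huang, Sidiropoulos and Swami illustrated this condition with a rank-three family on which it is also necessary. That family is extended here to every rank, by taking as rows all permutations of $(1+\gamma,\gamma,\ldots,\gamma,0)$. Sufficient scattering fails at $\gamma\sim\sqrt2/K$, but uniqueness persists up to $\gamma\sim K^{-3/4}$. More precisely, if $K=q^2+q+1\ge7$ with $q>0$ real, the threshold is at least $q^{-3/2}$, with equality if and only if there is a projective plane on $K$ points. All factorizations at $\gamma=q^{-3/2}$ are classified. The analysis yields a sufficient condition for general factors that can be checked by linear programming and is asymptotically optimal among conditions of its form. Finally, for a factor with permutation-invariant conic hull, uniqueness of symmetric NMF is shown to force sufficient scattering up to a factor $(1+o(1))K^{1/8}$, and this factor is attained asymptotically.**

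***Index Terms*—Non-negative matrix factorization (NMF), symmetric NMF, uniqueness, sufficiently scattered condition, projective planes.**

## I. Introduction

### A. Background and Motivation

Non-negative matrix factorization (NMF) expresses an $I\times J$ matrix as $\mathbf S=\mathbf W\mathbf H$, where the $I\times K$ factor $\mathbf W$ and the $K\times J$ factor $\mathbf H$ are non-negative. Symmetric NMF adds the requirement $\mathbf H=\mathbf W^T$. The factors are commonly read as sources, topics or communities, so it matters whether $\mathbf S$ determines them. This paper concerns exact factorizations with $K=\operatorname{rank}(\mathbf S)\ge3$.

The standard guarantee is due to Huang, Sidiropoulos and Swami [1]. It asks that the conic hull of each factor contain a second-order cone $\mathcal C$, together with a boundary condition, and is now called the *sufficiently scattered condition* (SSC). It underlies many later identifiability results [2]–[5]. Huang *et al.* tested it on an example of Laurberg *et al.* [6], in which the rows of $\mathbf W$ are the permutations of $(1,\omega,0)$. There the SSC holds exactly when the factorization is unique.

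We ask how much of this agreement survives in higher rank. Call a factor *$\gamma$-spread* if its conic hull contains all permutations of $(1+\gamma,\gamma,\ldots,\gamma,0)$. The requirement weakens as $\gamma$ grows, and it guarantees the SSC only for $\gamma<\binom{K-1}{2}^{-1/2}$. We prove the following.

1. If $\mathbf W$ is $\gamma$-spread, $\mathbf H^T$ is $\gamma'$-spread, and $\gamma\gamma'(K-1)\sqrt{K-2}<1$, then the NMF is unique (Theorem 3). For $\gamma=\gamma'$, this extends the range covered by the SSC by a factor of order $K^{1/4}$.
2. The bound on $\gamma\gamma'$ cannot be raised by more than a factor $1+o(1)$, whatever the ratio $\gamma/\gamma'$ (Theorem 4).
3. Let $\gamma=\gamma'$ and $K=q^2+q+1\ge7$. Uniqueness holds for $\gamma<q^{-3/2}$, and at $\gamma=q^{-3/2}$ every alternative factorization comes from a projective plane (Theorem 5).
4. Suppose the conic hull of the rows of $\mathbf W$ is permutation-invariant, and the symmetric NMF $\mathbf W\mathbf W^T$ is unique. Then the hull contains $\mathcal C$ narrowed by a factor $(1+o(1))K^{1/8}$. Both the exponent and the constant are best possible (Theorem 6).

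The proofs use a fact that the argument of [1] does not need: every rank-one term of a competing NMF is bounded entrywise by $\mathbf S$.

### B. Notation

Vectors and matrices are bold, and inequalities between them hold entrywise. The coordinate vectors are $\mathbf e_i$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. The conic hull of the columns of $\mathbf A$ is $\operatorname{cone}(\mathbf A)$, and an asterisk denotes the dual cone. The extreme entries of $\mathbf x$ are $\max\mathbf x$ and $\min\mathbf x$. A prime never denotes transposition. Asymptotic statements refer to $K\to\infty$.

## II. Convex and Combinatorial Preliminaries

*Definition 1 (Dual Section):* For $\mathbf W\ge0$ with $K$ columns, let
$$\mathcal B(\mathbf W)=\{\mathbf x\mid \mathbf W\mathbf x\ge0,\ \mathbf 1^T\mathbf x=1\},\qquad \rho(\mathbf W)=\sup_{\mathbf x\in\mathcal B(\mathbf W)}\|\mathbf x\|.$$

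This is the quantity that Gillis and Luce [7] compute to check the SSC. For $\rho\ge1$, put
$$\mathcal C_\rho=\{\mathbf x\mid\mathbf 1^T\mathbf x\ge\sqrt{K-\rho^{-2}}\,\|\mathbf x\|\},\qquad \mathcal C=\mathcal C_1 .$$
The sine of the half-aperture of $\mathcal C_\rho$ is $1/(\rho\sqrt K)$, and $\mathcal C_\rho^*=\{\mathbf x\mid\|\mathbf x\|\le\rho\,\mathbf 1^T\mathbf x\}$. If $\mathbf 1$ is interior to $\operatorname{cone}(\mathbf W^T)$, duality gives
$$\rho(\mathbf W)\le\rho\iff\operatorname{cone}(\mathbf W^T)\supseteq\mathcal C_\rho. \tag{1}$$

*Definition 2 ($\gamma$-Spread Factor):* For $\gamma\ge0$, let $\mathbf F_\gamma$ be the $K(K-1)\times K$ matrix whose rows are the vectors
$$\mathbf f_{ij}(\gamma)=\mathbf e_i+\gamma(\mathbf 1-\mathbf e_j),\qquad i\ne j.$$
A matrix $\mathbf W\ge0$ is *$\gamma$-spread* if $\operatorname{cone}(\mathbf W^T)$ contains all of them. We write $\mathcal B_\gamma=\mathcal B(\mathbf F_\gamma)$.

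The case $\gamma=0$ is separability.

*Lemma 1:* The matrix $\mathbf F_\gamma$ has rank $K$, and every $\mathbf x\neq\mathbf 0$ with $\mathbf F_\gamma\mathbf x\ge0$ has $\mathbf 1^T\mathbf x>0$. Moreover,
$$\mathcal B_\gamma=\{\mathbf x\mid\mathbf 1^T\mathbf x=1,\ \min\mathbf x\ge-\gamma(1-\max\mathbf x)\}. \tag{2}$$
On $\mathcal B_\gamma$ we have $\max\mathbf x\le1$, with equality only at coordinate vectors.

*Proof:* The rows add up to a positive multiple of $\mathbf 1$, and $\mathbf f_{ij}-\mathbf f_{ji}=(1+\gamma)(\mathbf e_i-\mathbf e_j)$. This gives the first two claims. The constraints of $\mathcal B_\gamma$ read $x_i+\gamma(1-x_j)\ge0$, and the most restrictive one is that in (2). If $\max\mathbf x\ge1$, then (2) makes $\mathbf x$ non-negative, so $\mathbf x$ is a coordinate vector. ■

Thus $\mathcal B_\gamma$ is compact and grows with $\gamma$. A $\gamma$-spread $\mathbf W$ has rank $K$ and satisfies $\mathcal B(\mathbf W)\subseteq\mathcal B_\gamma$.

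*Definition 3 (Projective Plane):* A projective plane of order $q\ge2$ has $q^2+q+1$ points and equally many lines. Each line has $q+1$ points, and each point is on $q+1$ lines. Any two lines share exactly one point, and any two points share exactly one line.

We use two classical facts.

*Property 1 (see [8]):* Let $q$ be a prime power and $d\ge2$. Put
$$n=\frac{q^{d+1}-1}{q-1},\qquad \kappa=\frac{q^d-1}{q-1},\qquad \sigma^2=q^{d-1}.$$
The $n\times n$ point-hyperplane incidence matrix $\mathbf N$ of $d$-dimensional projective space over $\mathbb F_q$ has row and column sums $\kappa$, and $\mathbf N^T\mathbf N=\sigma^2\mathbf I+(\kappa-\sigma^2)\mathbf 1\mathbf 1^T$. For $d=2$ this is a projective plane of order $q$.

*Property 2 (Rado [9]):* Let $\mathbf x$ and $\mathbf v$ have the same sum. Then $\mathbf x$ is a convex combination of permutations of $\mathbf v$ if and only if, for every $j$, the sum of its $j$ largest entries is at most the corresponding sum for $\mathbf v$.

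## III. Uniqueness of NMF: Known Results

Since $\operatorname{rank}(\mathbf S)=K$, every factorization of inner dimension $K$ has the form $(\mathbf W\mathbf A)(\mathbf A^{-1}\mathbf H)$. In the symmetric case, $\mathbf A$ is orthogonal.

*Definition 4 (Uniqueness):* The NMF $\mathbf W\mathbf H$ is *unique* if $\mathbf W\mathbf A\ge0$ and $\mathbf A^{-1}\mathbf H\ge0$ force $\mathbf A$ to be a positively scaled permutation matrix. The symmetric NMF $\mathbf W\mathbf W^T$ is unique if the same holds for orthogonal $\mathbf A$. Factorizations are always counted up to scaling and permutation.

Uniqueness of $\mathbf W\mathbf W^T$ as an NMF implies its uniqueness as a symmetric NMF.

### A. The Analysis of Huang, Sidiropoulos and Swami

A matrix $\mathbf W\ge0$ satisfies the SSC if $\operatorname{cone}(\mathbf W^T)\supseteq\mathcal C$, and $\operatorname{cone}(\mathbf W^T)^*$ meets the boundary of $\mathcal C^*$ only in the coordinate rays. For a $\gamma$-spread factor, this means that the $\mathbf e_i$ are the only points of $\mathcal B(\mathbf W)$ with norm at least one.

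*Theorem 1 ([1, Theorem 4]):* If $\mathbf W$ and $\mathbf H^T$ satisfy the SSC, the NMF $\mathbf W\mathbf H$ is unique.

*Theorem 2 ([1, Corollary 1]):* If $\mathbf W$ has no zero row and the symmetric NMF $\mathbf W\mathbf W^T$ is unique, then every column of $\mathbf W$ has a zero entry.

*Example 1 ([6], [1, Example 2]):* For $K=3$, the rows of $\mathbf F_\gamma/(1+\gamma)$ are the permutations of $(1,\omega,0)$, where $\omega=\gamma/(1+\gamma)$. The SSC and uniqueness of the symmetric NMF are both equivalent to $\omega<1/2$, that is, to $\gamma<1$.

### B. Other Conditions

The sufficient conditions of Donoho and Stodden [10] and Laurberg *et al.* [6] need a separable factor. Those of Gillis [11] need zeros in $\mathbf S$. The recent tensor uniqueness criterion of Wang and Yuan [12] reduces to two-sided separability for matrices. None applies to $\mathbf F_\gamma\mathbf F_\gamma^T$ when $\gamma>0$. The rigidity tests of Krone and Kubjas [13] concern local uniqueness, whereas the alternatives found below are distant from the original factors.

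Determinant criteria [2]–[4] identify the factors when only one of them is sufficiently scattered, and their robustness has been established under a stronger form of the SSC [5]. Remark 1 compares the criterion of [4] with our results.

## IV. New Results: Uniqueness Beyond Sufficient Scattering

We first determine what Theorem 1 gives for the family $\mathbf F_\gamma$.

*Proposition 1:* The matrix $\mathbf F_\gamma$ satisfies the SSC if and only if $\gamma<\binom{K-1}{2}^{-1/2}$. If $\gamma$ exceeds this value, no positive rescaling of its columns satisfies the SSC.

*Proof:* See Appendix A. ■

*Remark 1:* The criterion of [4] minimizes $\det(\mathbf W^T\mathbf W)$ subject to $\mathbf S=\mathbf W\mathbf H$, $\mathbf H\ge0$, and a fixed common row sum for $\mathbf H$. It fails to recover $\mathbf H=\mathbf F_\gamma^T$ once $\gamma\ge3/(K-2)$.

To see this, let $a=4/5$ and $b=3/(5(K-2))$. Form $\mathbf A$ from the identity by replacing column $i\in\{1,2,3\}$ with the vector equal to $a$ on $\{1,2,3\}\setminus\{i\}$ and to $-b$ elsewhere. All columns lie in $\mathcal B_\gamma$, and
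$$\det\mathbf A=(2a-b)(a+b)^2>2a^3>1.$$
Hence $(\mathbf W\mathbf A^{-T},\mathbf A^T\mathbf H)$ is feasible and has a smaller objective.

To go further, we put competing factorizations in a normal form. Suppose $\mathbf W$ is $\gamma$-spread, $\mathbf H^T$ is $\gamma'$-spread, and $(\mathbf W\mathbf A)(\mathbf A^{-1}\mathbf H)$ is an NMF. By Lemma 1, column $k$ of $\mathbf A$ and row $k$ of $\mathbf A^{-1}$ have positive sums. Dividing by these sums gives vectors $\mathbf x_k\in\mathcal B(\mathbf W)$ and $\mathbf x_k'\in\mathcal B(\mathbf H^T)$. Let $w_k>0$ be the product of the two sums. Then
$$\sum_k w_k\mathbf x_k\mathbf x_k'^T=\mathbf I,\qquad \mathbf x_k^T\mathbf x_k'=\frac1{w_k},\qquad \mathbf x_k^T\mathbf x_l'=0\quad(k\ne l). \tag{3}$$
Multiplying the first identity by $\mathbf 1$ gives
$$\sum_kw_k\mathbf x_k=\sum_kw_k\mathbf x_k'=\mathbf 1,\qquad\sum_kw_k=K. \tag{4}$$

Call the component $(w_k,\mathbf x_k,\mathbf x_k')$ *light* if $w_k\le1$, and *trivial* if $\mathbf x_k=\mathbf x_k'=\mathbf e_i$ for some $i$. The next counting argument is adapted from the proof of [1, Lemma 1].

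*Lemma 2:* If every light component is trivial, then $\mathbf A$ is a positively scaled permutation matrix.

*Proof:* Trivial components have weight one, so all weights are at least one. By (4) they all equal one. Every component is therefore light, and hence trivial. ■

For a component $(w,\mathbf x,\mathbf x')$, we write
$$a=\max\mathbf x,\qquad t=1-a,\qquad \mathbf y=\mathbf x+\gamma t\mathbf 1\ge0,\qquad g=(K-1)\gamma,$$
and define $a',t',\mathbf y',g'$ in the same way from $\mathbf x',\gamma'$. Expanding $\mathbf y^T(a'\mathbf 1-\mathbf x')\ge0$ and its counterpart gives
$$\frac1w\le a'+\gamma t(Ka'-1),\qquad \frac1w\le a+\gamma't'(Ka-1). \tag{5}$$

The next lemma shows that a non-trivial light component makes some off-diagonal entry of $w\mathbf y\mathbf y'^T$ large.

*Lemma 3:* Let $\mathbf x\in\mathcal B_\gamma$ and $\mathbf x'\in\mathcal B_{\gamma'}$ satisfy $\mathbf x^T\mathbf x'=1/w\ge1$, and suppose they are not the same coordinate vector. If $wy_iy_j'\le\lambda$ for all $i\ne j$, then
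$$\lambda gg'\ge1,\qquad a\le\lambda(1+g),\qquad a'\le\lambda(1+g').$$

*Proof:* See Appendix B. ■

*Theorem 3 (Sufficient Condition):* Let $\mathbf W$ be $\gamma$-spread and $\mathbf H^T$ be $\gamma'$-spread. If
$$\gamma\gamma'<\frac1{(K-1)\sqrt{K-2}}, \tag{6}$$
then the NMF $\mathbf W\mathbf H$ is unique.

*Proof:* Take any NMF in normal form, and let $i\ne j$. By (3),
$$\sum_kw_k\big(\mathbf f_{ij}(\gamma)^T\mathbf x_k\big)\big(\mathbf f_{ji}(\gamma')^T\mathbf x_k'\big)=\mathbf f_{ij}(\gamma)^T\mathbf f_{ji}(\gamma')=(K-2)\gamma\gamma'.$$
Each component satisfies $\mathbf f_{ij}(\gamma)^T\mathbf x\ge y_i\ge0$ and $\mathbf f_{ji}(\gamma')^T\mathbf x'\ge y_j'\ge0$. Hence $wy_iy'_j\le\lambda$ with $\lambda=(K-2)\gamma\gamma'$. Condition (6) says that $\lambda gg'<1$. By Lemma 3 every light component is trivial, and Lemma 2 finishes the proof. ■

*Remark 2:* The smallest admissible $\gamma$ is the value of the linear program
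$$\min\{\gamma\ge0\mid \boldsymbol\Lambda\mathbf W=\mathbf F_\gamma,\ \boldsymbol\Lambda\ge0\}.$$
Condition (6) can therefore be checked in polynomial time for rational factors. It complements the SSC and does not subsume it.

*Theorem 4 (Limit of the Condition):* Suppose a projective plane of order $q$ exists and $q^2+q+1\le K$. If $\gamma\gamma'\ge q^{-3}$, then the NMF $\mathbf F_\gamma\mathbf F_{\gamma'}^T$ is not unique. If also $\gamma=\gamma'$, the symmetric NMF is not unique.

*Proof:* Since $\mathcal B_\gamma$ grows with $\gamma$, we may scale both parameters down until $\gamma\gamma'=q^{-3}$. Let $\mathbf N$ be the point-line incidence matrix, and define
$$\mathbf X_\gamma=\frac{(1+q^2\gamma)\mathbf N-q\gamma(\mathbf 1\mathbf 1^T-\mathbf N)}{q+1+q^2\gamma}. \tag{7}$$
Its row and column sums are one. Its entries take two values, some $a\in(0,1)$ and $-\gamma(1-a)$. By (2), its columns lie in $\mathcal B_\gamma$ after padding with zeros.

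Two distinct lines share one point, each has $q$ further points, and $q^2-q$ points lie on neither. Up to the denominators in (7), an off-diagonal entry of $\mathbf X_{\gamma'}^T\mathbf X_\gamma$ is therefore
$$(1+q^2\gamma)(1+q^2\gamma')-q^2\gamma'(1+q^2\gamma)-q^2\gamma(1+q^2\gamma')+(q^2-q)q^2\gamma\gamma'.$$
This equals $1-q^3\gamma\gamma'=0$. The diagonal entries have a common value $c>0$. Thus $\mathbf A=\mathbf X_\gamma\oplus\mathbf I$ has inverse $c^{-1}\mathbf X_{\gamma'}^T\oplus\mathbf I$, and it gives a different NMF.

If $\gamma=\gamma'$, the unit row and column sums force $c=1$, so $\mathbf A$ is orthogonal. ■

By the prime number theorem, $q$ can be taken to be a prime of size $(1-o(1))\sqrt K$. The bounds in Theorems 3 and 4 are then both $(1+o(1))K^{-3/2}$.

Producing inverse or orthogonal pairs from incidence matrices is classical; see [8], [14]. The next theorem shows that, for equal parameters, no other factorization appears as early as these.

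*Theorem 5 (Classification):* Let $K\ge7$. Let $q\ge2$ be the real number with $K=q^2+q+1$, and put $\gamma_0=q^{-3/2}$. Suppose $\mathbf W$ and $\mathbf H^T$ are both $\gamma$-spread.

1. If $\gamma<\gamma_0$, the NMF $\mathbf W\mathbf H$ is unique.
2. If $\gamma=\gamma_0$, every other NMF is $(\mathbf W\mathbf X_{\gamma_0})(\mathbf X_{\gamma_0}^T\mathbf H)$, where $\mathbf X_{\gamma_0}$ is given by (7) for a projective plane on the point set $\{1,\ldots,K\}$.
3. The number of NMFs of $\mathbf F_{\gamma_0}\mathbf F_{\gamma_0}^T$ is one plus the number of projective planes on that point set.

*Proof:* See Appendix C. ■

*Corollary 1 (Threshold):* In the setting of Theorem 5, let $\Gamma_K$ be the infimum of those $\gamma$ for which the NMF $\mathbf F_\gamma\mathbf F_\gamma^T$ is not unique. Then
$$\Gamma_K\ge q^{-3/2},$$
with equality if and only if $q$ is an integer and a projective plane of order $q$ exists. Moreover, $\Gamma_K=(1+o(1))K^{-3/4}$. The same statements hold for symmetric NMF.

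*Proof:* See Appendix D. ■

*Example 2:* There are $7!/168=30$ Fano planes on seven labeled points. For $K=7$, the matrix $\mathbf F_{\gamma_0}\mathbf F_{\gamma_0}^T$ therefore has exactly 31 NMFs. For $K=43$ and $K=111$ it has exactly one, because there is no plane of order 6 [15] or 10 [16]. For $K=157$, deciding its uniqueness is the same as deciding whether a plane of order 12 exists.

Example 1 corresponds to $q=1$, where the plane degenerates to a triangle and (7) becomes the reflection $\frac23\mathbf 1\mathbf 1^T-\mathbf I$ used in [1]. Table I compares the bounds in higher rank.

**TABLE I. Thresholds in $\gamma$ for $\mathbf F_\gamma\mathbf F_\gamma^T$**

| $K$ | SSC | Theorem 3 | True threshold $\Gamma_K$ |
|---|---|---|---|
| 7 | 0.258 | 0.273 | 0.354 |
| 21 | 0.0725 | 0.107 | 0.125 |
| 91 | 0.0158 | 0.0343 | 0.0370 |
| 651 | 0.00218 | 0.00777 | 0.00800 |

## V. New Results: How Far the Cone Can Be Narrowed

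Call a non-negative matrix $\mathbf W$ of full column rank $K$ *exchangeable* if $\operatorname{cone}(\mathbf W^T)$ is invariant under permutations of the coordinates. Averaging an interior point shows that $\mathbf 1$ is interior to this cone. By (1), $\rho(\mathbf W)$ is then the factor by which $\mathcal C$ must be narrowed to fit inside it.

The SSC requires $\rho(\mathbf W)=1$. The following theorem determines asymptotically how large $\rho(\mathbf W)$ can be when an exchangeable factor is unique.

*Theorem 6 (Sharp Converse for Exchangeable Factors):*

1. If $\mathbf W$ is exchangeable and the symmetric NMF $\mathbf W\mathbf W^T$ is unique, then
$$\rho(\mathbf W)\le(1+o(1))K^{1/8},$$
where the $o(1)$ term depends only on $K$.
2. For all large $K$ there is an exchangeable $\mathbf W$ with $K^2$ rows such that
$$\rho(\mathbf W)\ge(1-o(1))K^{1/8}$$
and $\mathbf W\mathbf W^T$ is unique even as an asymmetric NMF.

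*Proof:* See Appendix E. ■

Part 1 limits every attempt to replace $\mathcal C$ in Theorem 1 by a full-dimensional, permutation-invariant polyhedral subcone of the orthant. If containing such a cone guarantees uniqueness, then that cone must itself contain $\mathcal C_\rho$ with $\rho=(1+o(1))K^{1/8}$.

## VI. Conclusion

The agreement between sufficient scattering and uniqueness in the rank-three example does not persist. On its extension to rank $K$, the SSC stops at order $K^{-1}$, while uniqueness continues to order $K^{-3/4}$. For $K\ge7$, the bound $q^{-3/2}$ is attained precisely when there is a projective plane on $K$ points. Among exchangeable factors with a unique symmetric NMF, the largest violation of the SSC is asymptotic to $K^{1/8}$.

For unequal parameters, our bounds match only asymptotically. Theorem 4 suggests that $\gamma\gamma'<q^{-3}$ may suffice whenever $K=q^2+q+1$, but we have proved this only for $\gamma=\gamma'$ and $K\ge7$.

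## Appendix A: Proof of Proposition 1

The case $\gamma=0$ is immediate, so let $\gamma>0$. By (2), $\mathcal B_\gamma$ is the projection of the polytope
$$\{(\mathbf x,t)\mid\mathbf 1^T\mathbf x=1,\ -\gamma t\le x_i\le1-t\text{ for all }i\}.$$
At a vertex, at least $K$ inequalities are active. So either $\mathbf x=\mathbf 1/K$, or $\mathbf x$ has $m$ entries $1-t$ and $K-m$ entries $-\gamma t$, with $1\le m<K$. In the latter case, $t=(m-1)/(m+(K-m)\gamma)$. All these vectors lie in $\mathcal B_\gamma$, and
$$\|\mathbf x\|^2-1=\frac{(m-1)\big[(K-1)(K-m)\gamma^2-m\big]}{(m+(K-m)\gamma)^2}.$$
The value $m=1$ gives the coordinate vectors. For $m\ge2$, the bracket is largest at $m=2$. By strict convexity of the squared norm, the SSC holds if and only if $(K-1)(K-2)\gamma^2<2$.

Now suppose that $\mathbf F_\gamma\operatorname{diag}(\mathbf d)^{-1}$ satisfies the SSC, with $\mathbf d>0$. For $\mathbf x\in\mathcal B_\gamma$ we have $\operatorname{diag}(\mathbf d)\mathbf x\in\mathcal C^*$, so $\sum_{i\ne j}d_id_jx_ix_j\ge0$. Averaging over the permutations of $\mathbf x$ gives $1-\|\mathbf x\|^2\ge0$. This fails for $m=2$ when $(K-1)(K-2)\gamma^2>2$.

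## Appendix B: Proof of Lemma 3

Since $Ka'-1\le(K-1)a'$, inequality (5) gives
$$1/w\le a'(1+gt). \tag{8}$$
As $w\le1$, we have $t'/w\le1/w-a'\le gta'$. Together with the symmetric statement, this yields
$$t'\le wgta',\qquad t\le wg't'a. \tag{9}$$
If one of $t,t'$ vanishes, both do. Then $\mathbf x$ and $\mathbf x'$ are coordinate vectors with positive inner product, which was excluded. Hence $t,t',g,g'>0$, and multiplying the inequalities in (9) gives
$$w^2gg'aa'\ge1. \tag{10}$$

### A. Maxima at Different Positions

Suppose $x_i=a$ and $x_j'=a'$ for some $i\ne j$. Then $waa'\le wy_iy_j'\le\lambda$, and (10) gives $\lambda gg'\ge1/w\ge1$. By (8),
$$a\le waa'(1+gt)\le\lambda(1+g).$$
The bound on $a'$ follows in the same way.

### B. Maxima at the Same Position

Suppose $x_i=a$ and $x_i'=a'$. For $j\ne i$ we have $y_j'\le\lambda/(wa)$, and $\sum_{j\ne i}y_j=(1+g)t$. On the other hand,
$$\sum_{j\ne i}y_jy_j'=\frac1w-aa'+\big(\gamma+\gamma'+(K-1)\gamma\gamma'\big)tt'\ge\frac{1-aa'}{w}.$$
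It follows that $a(1-aa')\le\lambda(1+g)t$. By (9),
$$1-aa'=t+at'\ge t(1+1/g').$$
Cancelling $t$, and then exchanging the roles of the two vectors, we obtain
$$a\le\lambda(1+g)\frac{g'}{1+g'},\qquad a'\le\lambda(1+g')\frac{g}{1+g}.$$
These imply the stated bounds on $a$ and $a'$. Their product is $aa'\le\lambda^2gg'$, so (10) gives $1\le(\lambda gg')^2$.

## Appendix C: Proof of Theorem 5

Set $\gamma=\gamma'=q^{-3/2}$, and take any NMF in normal form. Define
$$\lambda=\frac1q,\qquad a_0=\frac{1+\gamma}{K\gamma},\qquad t_0=1-a_0.$$
Substituting $K=q^2+q+1$ gives
$$g=\frac{q+1}{\sqrt q}=1+K\gamma t_0,\qquad \frac{g^2-1}{K}=\lambda,\qquad 1-(1-\gamma)t_0=\sqrt\lambda. \tag{11}$$
Since $q\ge2$, we also have $\gamma<1/2$, $K\gamma^2<1$, and $1<g<q^{3/2}$.

We first sharpen the off-diagonal bound used in Theorem 3, and then classify the light components. Write $\langle f\rangle=K^{-1}\sum_kw_kf_k$, which is an average by (4).

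### A. A Sharp Off-Diagonal Bound

For each component, put
$$u=\frac{Ka-1}{K-1}\in[0,1],\qquad p=\mathbf 1^T\mathbf y=1+K\gamma t=1+g(1-u),$$
and define $u',p'$ likewise. Let
$$r=\sqrt{uu'},\qquad\zeta=\frac{K/w-1}{K-1}.$$
The inequalities (5) become $\zeta\le pu'$ and $\zeta\le p'u$. Hence $\zeta+gr^2\le(1+g)\min(u,u')\le(1+g)r$, that is,
$$\zeta-1\le(1-r)(gr-1). \tag{12}$$
We have $\langle\zeta\rangle=1$, and the right side of (12) is concave in $r$. Jensen's inequality therefore gives $\langle r\rangle\ge1/g$. It follows that $\langle u+u'\rangle\ge2/g$ and $\langle uu'\rangle\ge1/g^2$. Since $a=(1+(K-1)u)/K$ equals $a_0$ at $u=1/g$,
$$\langle a+a'\rangle\ge2a_0,\qquad\langle aa'\rangle\ge a_0^2. \tag{13}$$

Define
$$\boldsymbol\tau=\sum_kw_kt_k'\mathbf x_k,\qquad \boldsymbol\tau'=\sum_kw_kt_k\mathbf x_k',\qquad \mathbf E=\sum_kw_k\mathbf y_k\mathbf y_k'^T.$$
By (3), for $i\ne j$,
$$E_{ij}=\gamma(\tau_i+\tau_j')+K\gamma^2\langle tt'\rangle.$$
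By (3) and (4), for every $i$,
$$0\le K\langle y_i(a'-x_i')\rangle=K\gamma\langle ta'\rangle-\tau_i-\gamma\tau_i'.$$
Adding the symmetric inequality gives $(1+\gamma)(\tau_i+\tau_i')\le K\gamma\langle ta'+t'a\rangle$. Consequently, for $i\ne j$,
$$\begin{aligned}\frac{E_{ij}+E_{ji}}2&\le K\gamma^2\Big\langle\frac{ta'+t'a}{1+\gamma}+tt'\Big\rangle\\
&=K\gamma^2\Big(1-\frac{\gamma\langle a+a'\rangle+(1-\gamma)\langle aa'\rangle}{1+\gamma}\Big)\\
&\le K\gamma^2\Big(\frac{2t_0a_0}{1+\gamma}+t_0^2\Big)=2\gamma t_0+K\gamma^2t_0^2=\lambda,\end{aligned}$$
where the last line uses (13) and (11).

For a single component, let $h_i=\sqrt{y_iy_i'}$. All terms of $\mathbf E$ are non-negative, so
$$wh_ih_j\le\sqrt{E_{ij}E_{ji}}\le\lambda\qquad(i\ne j). \tag{14}$$

### B. The Light Components

Fix a light component. Then $\zeta\ge1$, so (12) gives $r\ge1/g$. Hence
$$(p+p')/2\le1+g(1-r)\le g.$$
Define $\theta$ by $\sqrt{pp'}=1+K\gamma\theta$. The arithmetic-geometric mean inequality gives $0\le\theta\le(t+t')/2\le t_0$. Put
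$$z=1+K\gamma\theta,\qquad \eta=\frac{z^2-1}{K}\le\lambda,\qquad \delta=1-(1-\gamma)\theta.$$
Then
$$\sum_ih_i^2=\frac1w+\eta,\qquad\sum_ih_i\le z,\qquad h:=\max_i h_i\le\delta. \tag{15}$$
The first relation is the expansion of $\mathbf y^T\mathbf y'$, and the second is the Cauchy–Schwarz inequality. The third follows from $h_i\le(y_i+y_i')/2$ and $y_i\le1-(1-\gamma)t$, with the same bound for $y_i'$ in terms of $t'$.

*Case $\theta=0$.* Here $t=t'=0$, and the component is trivial.

*Case $0<\theta<t_0$.* We show that this case is impossible. Since $z<g$,
$$K(1+\eta-\sqrt\lambda\,z)=(g-z)(q^{3/2}-z)>0. \tag{16}$$
By (15), $hz\ge1+\eta$. Thus $h>\sqrt\lambda$, and in particular $h^2>\eta$. Applying (14) to the entries other than the largest gives
$$\frac1w+\eta-h^2\le\frac{\lambda(z-h)}{wh}.$$
Multiply by $w$ and use $w(\eta-h^2)\ge\eta-h^2$. The result is
$$\Phi(h)\ge0,\qquad\text{where }\Phi(s)=s^2+\frac{\lambda z}{s}-\lambda-1-\eta.$$
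The function $\Phi$ is convex for $s>0$, and $h\in[\sqrt\lambda,\delta]$. By (16), $\Phi(\sqrt\lambda)<0$. It therefore suffices to prove $\Phi(\delta)<0$.

Let $c=(1-\gamma)^2-K\gamma^2$, which lies in $(-1,1)$. We have $z-\delta=(1+g)\theta$ and $1+\eta-\delta^2=\theta(2-c\theta)$. This gives the following identity in $\theta$:
$$\delta\,\Phi(\delta)=\theta\big[\lambda(1+g)-\psi(\theta)\big],\qquad \psi(\theta)=(1-(1-\gamma)\theta)(2-c\theta).$$
By (11), the left side vanishes at $\theta=t_0$, so $\psi(t_0)=\lambda(1+g)$. On $[0,1]$,
$$\frac{d\psi}{d\theta}=-(1-\gamma)(2-c\theta)-c\,(1-(1-\gamma)\theta)<0.$$
This is clear if $c\ge0$. If $c<0$, the derivative is at most $-2(1-\gamma)+|c|$, which is negative. Hence $\psi(\theta)>\psi(t_0)$ and $\Phi(\delta)<0$, a contradiction.

*Case $\theta=t_0$.* Now $p=p'=g$, $t=t'=t_0$, and $\delta=\sqrt\lambda$. By (15),
$$\frac1w+\lambda=\sum_ih_i^2\le\sqrt\lambda\sum_ih_i\le\sqrt\lambda\,g=1+\lambda.$$
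Thus $w=1$, and equality holds throughout. Equality in Cauchy–Schwarz gives $\mathbf y=\mathbf y'$. Each entry of $\mathbf y$ is $0$ or $\sqrt\lambda$, and the number of non-zero entries is $g/\sqrt\lambda=q+1$. So $q$ is an integer, and
$$\mathbf x=\mathbf x'=\sqrt\lambda\,\mathbf 1_{\mathcal L}-\gamma t_0\mathbf 1,\qquad|\mathcal L|=q+1, \tag{17}$$
where $\mathbf 1_{\mathcal L}$ is the indicator vector of a set $\mathcal L$.

### C. Assembling the Components

Every light component has weight one, so by (4) all components do. Each is therefore trivial or of the form (17), and by (3) the $\mathbf x_k$ are orthonormal. A vector of the form (17) has entries $a_0$ and $-\gamma t_0$, so it is not orthogonal to any coordinate vector. The two types cannot occur together.

Suppose all components have the form (17). By (3), (4) and (11),
$$\mathbf y_k^T\mathbf y_l=\lambda\quad(k\ne l),\qquad\sum_k\mathbf y_k\mathbf y_k^T=\mathbf I+\lambda\mathbf 1\mathbf 1^T.$$
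Hence any two of the sets $\mathcal L_k$ share one point, any two points share one set, and every point lies in $q+1$ sets. The sets form a projective plane, and the matrix with columns $\mathbf x_k$ is (7). This proves part 2.

A factor that is spread with a smaller parameter is also $\gamma_0$-spread. The vectors (17) violate (2) for every smaller parameter, which proves part 1.

Finally, every plane gives an NMF of $\mathbf F_{\gamma_0}\mathbf F_{\gamma_0}^T$, by the proof of Theorem 4. Distinct sets of lines give distinct NMFs because $\mathbf F_{\gamma_0}$ has full column rank. This proves part 3.

## Appendix D: Proof of Corollary 1

The symmetric threshold is at least $\Gamma_K$, and $\Gamma_K\ge\gamma_0$ by Theorem 5. If a plane on $K$ points exists, Theorem 4 shows that both thresholds equal $\gamma_0$. Theorem 4 and the prime number theorem also give the asymptotic formula.

It remains to show that $\Gamma_K>\gamma_0$ when no such plane exists. Otherwise, there are parameters $\gamma\to\gamma_0$ for which $\mathbf F_\gamma\mathbf F_\gamma^T$ has an alternative NMF. Their normal forms are bounded, so a subsequence converges. The limit satisfies (3) with vectors in $\mathcal B_{\gamma_0}$, and its weights are positive because $w_k\mathbf x_k^T\mathbf x_k'=1$. By Theorem 5, all components of the limit are trivial.

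Far along the subsequence, each pair $\mathbf x,\mathbf x'$ is therefore close to a common $\mathbf e_i$. The other entries of $\mathbf x$ are at least $-\gamma t$ and sum to $t$, so their absolute values sum to at most $(1+2g)t$. The same holds for $\mathbf x'$ with $t'$. Thus
$$\mathbf x^T\mathbf x'\le(1-t)(1-t')+(1+2g)^2tt'.$$
For small $t,t'$, the right side is less than one unless $t=t'=0$. Every light component is then trivial, and Lemma 2 gives a contradiction.

## Appendix E: Proof of Theorem 6

### A. Upper Bound

Fix $\mathbf v\in\mathcal B(\mathbf W)$. Let $L(j)$, $P(j)$ and $M(j)$ be the sums of the $j$ largest entries of $\mathbf v$, $\max(\mathbf v,0)$ and $\max(-\mathbf v,0)$, respectively. These sequences are concave. Since $L(0)=0$ and $L(K)=1$, we have $L\ge0$.

Each $P(j)$ equals $L(i)$ for some $i\le j$, and each $M(j)$ equals $L(K-i)-1$ for some $i\le j$. Concavity therefore gives, for $j\le l\le K$,
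$$L(l)\ge(1-l/K)P(j),\qquad L(K-l)\ge(1-l/K)M(j). \tag{18}$$

*1) Excluded orthogonal matrices.* Let $\mathbf Q$ be an orthogonal matrix of order $n=m+m'\le K$ with unit column sums. Suppose each column consists of $m$ copies of one positive number and $m'\ge1$ copies of one negative number, the same two numbers for all columns. Let $s$ be the sum of the positive entries of a column. By Cauchy–Schwarz, $s\le\sqrt m$ and $s-1\le\sqrt{m'}$.

The set $\mathcal B(\mathbf W)$ is convex, permutation-invariant, and contains the coordinate vectors. If it contained one zero-padded column of $\mathbf Q$, then $\mathbf W(\mathbf Q\oplus\mathbf I)\ge0$, contrary to uniqueness.

The sorted partial sums of a padded column interpolate linearly between $(0,0)$, $(m,s)$, $(K-m',s)$ and $(K,1)$. Property 2 and the concavity of $L$ thus imply
$$\min\{L(m),L(K-m')\}<s. \tag{19}$$
By (18), both terms in this minimum are at least $(m'/K)P(m)$, and both are at least $(m/K)M(m')$. Also, $L(m)\ge(1-n/K)P(m)$ and $L(K-m')\ge(1-n/K)M(m')$. Therefore
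$$P(m)\le\frac{sK}{m'},\qquad M(m')\le\frac{sK}{m},\qquad \Big(1-\frac nK\Big)\min\{P(m),M(m')\}\le s. \tag{20}$$

*2) The entries of $\mathbf v$ lie in $[-1,1]$.* Delete any zero rows of $\mathbf W$. By Theorem 2, for each $i$ some row vanishes in position $i$. Averaging that row over the permutations fixing $i$ shows that $\mathbf 1-\mathbf e_i\in\operatorname{cone}(\mathbf W^T)$. Hence $v_i\le1$.

Next apply (19) to $\mathbf Q=\frac2K\mathbf 1\mathbf 1^T-\mathbf I$. This gives $1-\min\mathbf v=L(K-1)<2$.

*3) Bounds at four scales.* For a design in Property 1 with $n\le K$, put
$$\mathbf Q_\pm=\frac1n\mathbf 1\mathbf 1^T\pm\frac1\sigma\Big(\mathbf N-\frac\kappa n\mathbf 1\mathbf 1^T\Big).$$
The matrix in parentheses has zero row and column sums, and its Gram matrix is $\sigma^2(\mathbf I-\mathbf 1\mathbf 1^T/n)$. So $\mathbf Q_\pm$ are orthogonal with unit column sums.

Since $n-\kappa>\kappa>\sigma$, the pair $(m,m')$ is $(\kappa,n-\kappa)$ for $\mathbf Q_+$ and $(n-\kappa,\kappa)$ for $\mathbf Q_-$. In both cases $s\le1+\sqrt\kappa$. Using (20) and $M(\kappa)\le M(n-\kappa)$, we get
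$$\max\{P(\kappa),M(\kappa)\}\le\frac{(1+\sqrt\kappa)K}{n-\kappa},\qquad\Big(1-\frac nK\Big)\min\{P(\kappa),M(\kappa)\}\le1+\sqrt\kappa.$$
For large $K$, we apply these bounds to four designs. The second exists by the prime number theorem.

| Design | Block size | Consequence |
|---|---|---|
| $q=2$, $n=\Theta(K^{1/4})$ | $\kappa_0=\Theta(K^{1/4})$ | $\min\{P(\kappa_0),M(\kappa_0)\}=O(K^{1/8})$ |
| $d=2$, $n\sim K$ | $\kappa_1\sim K^{1/2}$ | $P(\kappa_1),M(\kappa_1)\le(1+o(1))K^{1/4}$ |
| $d=3$, $n=\Theta(K)$ | $\kappa_2=\Theta(K^{2/3})$ | $P(\kappa_2),M(\kappa_2)=O(K^{1/3})$ |
| $q=2$, $n=\Theta(K)$ | $\kappa_3=\Theta(K)$ | $P(\kappa_3),M(\kappa_3)=O(K^{1/2})$ |

By concavity, the last row also gives $P(K),M(K)=O(K^{1/2})$.

*4) Summation.* Sort $\max(\mathbf v,0)$ in decreasing order. The entries ranked $j+1,\ldots,l$ are at most $P(j)/j$, so their squares sum to at most $P(j)P(l)/j$. The entries ranked after $\kappa_1$ thus contribute at most
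$$\frac{P(\kappa_1)P(\kappa_2)}{\kappa_1}+\frac{P(\kappa_2)P(K)}{\kappa_2}=O(K^{1/6})$$
to the squared norm. By step 2, the first $\kappa_1$ entries contribute at most
$$\min\Big\{P(\kappa_1),\ P(\kappa_0)+\frac{P(\kappa_0)P(\kappa_1)}{\kappa_0}\Big\}.$$
The same bounds hold for $\max(-\mathbf v,0)$ with $M$ in place of $P$.

For both signs, this minimum is at most $(1+o(1))K^{1/4}$. For at least one sign it is $O(K^{1/8})$, by the first row of the table. Hence $\|\mathbf v\|^2\le(1+o(1))K^{1/4}$, uniformly in $\mathbf W$ and $\mathbf v$.

### B. Construction

Fix $\epsilon\in(0,1)$, and let
$$\beta=(1-\epsilon)K^{-3/4},\qquad\bar\gamma=K^{-5/8},\qquad\mathbf W=\begin{bmatrix}\mathbf F_{\bar\gamma}\\ \mathbf I+\beta\mathbf 1\mathbf 1^T\end{bmatrix}.$$
This matrix is exchangeable and has $K^2$ rows. Its dual section is
$$\mathcal B(\mathbf W)=\{\mathbf x\in\mathcal B_{\bar\gamma}\mid\mathbf x\ge-\beta\mathbf 1\}.$$

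Take any NMF of $\mathbf W\mathbf W^T$ in normal form. By (3) and (4),
$$\sum_kw_k(\mathbf x_k+\beta\mathbf 1)(\mathbf x_k'+\beta\mathbf 1)^T=\mathbf I+\lambda\mathbf 1\mathbf 1^T,\qquad\lambda=2\beta+K\beta^2,$$
and every term on the left is non-negative.

Suppose there is a non-trivial light component. Let $\gamma,\gamma'\le\bar\gamma$ be the least parameters for which $\mathbf x\in\mathcal B_\gamma$ and $\mathbf x'\in\mathcal B_{\gamma'}$. Then $\gamma t=\max(0,-\min\mathbf x)\le\beta$, and similarly $\gamma't'\le\beta$. With these parameters, $wy_iy_j'\le\lambda$ for $i\ne j$, so Lemma 3 applies. It first gives
$$a,a'\le\lambda(1+K\bar\gamma)=O(K^{-1/8}).$$
Thus $t,t'=1-o(1)$, and $\gamma,\gamma'\le(1+o(1))\beta$. The remaining conclusion of Lemma 3 now reads
$$1\le\lambda gg'\le(1+o(1))K^3\beta^4=(1+o(1))(1-\epsilon)^4.$$
This is false for large $K$. By Lemma 2, the NMF is unique.

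Finally, let $m=\lceil K^{1/4}\rceil$. Let $\mathbf v$ have $K-m$ entries equal to $-\beta$ and $m$ entries equal to
$$a=\frac{1+(K-m)\beta}{m}=1-\epsilon+o(1).$$
For large $K$ we have $\beta\le\bar\gamma(1-a)$, so $\mathbf v\in\mathcal B(\mathbf W)$. Hence
$$\rho(\mathbf W)\ge a\sqrt m=(1-\epsilon+o(1))K^{1/8}.$$
Letting $\epsilon$ tend to zero sufficiently slowly with $K$ proves part 2.
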